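# One epsilon for a whole DEA technology: How small must it be, and can it be computed?

Claude

*Autonomous unpublished manuscript*

## Abstract

In exact arithmetic, a single-stage DEA model reproduces the two-stage solution if and only if its epsilon is below an effective bound specific to the evaluated unit. We extend this criterion to all units of the technology, observed or not. For the output-oriented model with variable returns to scale (VRS) we find the exact common bound. The other three radial models have no positive common bound, but in all four we find the exact bound after scaling by total output or input.

For integer observed data not exceeding $M\ge2$, with $d$ inputs and outputs in total, the scaled bound is at least $1/U$. Here $U=D_{d-1}M^{d-1}$, and $D_k$ is the largest determinant of a 0–1 matrix of order $k$. In fixed dimensions, as $M\to\infty$, the exponent is optimal in all four models. So is the constant under VRS and, subject to a condition on the numbers of inputs and outputs, under constant returns. If $d$ may vary, approximating the scaled bound within $U^{1-\delta}$ is NP-hard for every fixed $\delta\in(0,1)$.

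*Keywords:* data envelopment analysis, effective bound, maximal determinant, computational complexity

## 1. Introduction

Radial models of data envelopment analysis (DEA) evaluate a decision making unit (DMU) under constant (CRS) or variable (VRS) returns to scale (Charnes et al. 1978, Banker et al. 1984). They first optimize a radial factor and then maximize the remaining slacks. A single-stage model merges these objectives by giving the slacks a small weight $\epsilon>0$.

Much of the literature on the choice of $\epsilon$ concerns the feasibility of the multiplier program (Mehrabian et al. 2000, Amin and Toloo 2004). Podinovski and Bouzdine-Chameeva (2017) addressed exactness. They proved that the single-stage and two-stage solutions for DMU$_o$ coincide if and only if $\epsilon$ is below a positive *effective bound* $\epsilon_o$. Their theorem concerns one DMU, and its formula for $\epsilon_o$ requires the two-stage solution. They showed that the bounds of the observed DMUs need not suffice for the whole technology. They also asked how $\epsilon_o$ could be assessed without knowing the radial efficiency and slacks.

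For general linear programs, the exactness of small weights is classical (Mangasarian and Meyer 1979, Sherali and Soyster 1983). Hajieghrary et al. (2026) study weights valid for a finite family of convex programs. The closest uniform result known to us is Lemma 6 of Sugishita and Carvalho (2025). It gives a sufficient weight, valid for all right-hand sides, in terms of the largest subdeterminant of an integer constraint matrix. It does not identify the threshold. Moreover, in a radial model the evaluated DMU also enters the constraint matrix.

This paper has three main results.

First, Theorem 1 determines the exact threshold for the whole technology. In the output-oriented VRS model this is a threshold for $\epsilon$ itself. In all four models it is obtained for $\epsilon$ multiplied by the total output or total input of the DMU, according to the orientation.

Second, for bounded integer data, Theorem 2 bounds this scaled threshold in closed form. The proof uses the familiar argument based on Cramer's rule. The more substantial point is Theorem 3: the bound is asymptotically attained, including its constant, in both VRS models. The same holds under CRS if the radially adjusted measures outnumber the others by at most one.

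Third, Theorem 4 and its corollary show that, unless P = NP, no polynomial algorithm improves the worst-case approximation ratio of the closed form by any fixed power when the dimension may vary. Hardness is known for optimization over the vertices of an unbounded polyhedron (Fukuda et al. 1997), for approximating condition numbers (Tunçel 1999) and for validating big-$M$ constants (Kleinert et al. 2020). Flow polyhedra are a known tool in such proofs (Boros et al. 2011), and chains of inequalities are a known way to force exponential weights (e.g., van Rossum and Dollevoet 2025). We combine these two ideas within a DEA technology to obtain a gap that nearly matches the upper bound.

Finally, we express an individual $\epsilon_o$ through one linear program whose coefficients are the raw data. Together with Theorem 2, this answers the question mentioned above. All results assume exact arithmetic.

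## 2. Preliminaries

Let $(X_j,Y_j)\in\mathbb R^m_+\times\mathbb R^s_+$, $j=1,\dots,n$, be the observed DMUs, with $X_j\ne\mathbf 0$ and $Y_j\ne\mathbf 0$. Put $d=m+s$. We identify $(X,Y)$ with $Z=(-X,Y)$ and write $\bar Z$ for the matrix with columns $Z_j$.

Let $\Lambda=\mathbb R^n_+$ under CRS and $\Lambda=\{\lambda\ge\mathbf 0:\mathbf 1^\top\lambda=1\}$ under VRS. The technology $\mathcal T$ consists of all $(X,Y)\ge\mathbf 0$ such that $\bar Z\lambda\ge Z$ for some $\lambda\in\Lambda$. A *DMU* is any element of $\mathcal T$ with $X\ne\mathbf 0$ and $Y\ne\mathbf 0$.

In the output orientation, put $g(Z)=(\mathbf 0,Y)$ and call the outputs *radial* coordinates. In the input orientation, put $g(Z)=(X,\mathbf 0)$ and call the inputs radial. With $g_o=g(Z_o)$, all four single-stage models take the form

$$
\begin{aligned}
\max\quad&\beta+\epsilon\,\mathbf 1^\top S\\
\text{subject to}\quad&\bar Z\lambda-S=Z_o+\beta g_o,\\
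&\lambda\in\Lambda,\ S\ge\mathbf 0,\ \beta\text{ sign free}.
\end{aligned}\tag{1}
$$

The usual radial factors are $\eta=1+\beta$ and $\theta=1-\beta$. Let $\beta^*\ge0$ be the largest feasible $\beta$, and let $\hat Z_o=Z_o+\beta^*g_o$ be the radial target.

**Definition 1** (Podinovski and Bouzdine-Chameeva 2017). A value $\epsilon>0$ is *effective* for DMU$_o$ if (1) has an optimal solution and $\beta=\beta^*$ in every optimal solution.

In this case the optimal solutions of (1) are exactly the two-stage solutions. The second stage is the additive model evaluated at $\hat Z_o$. At a general point $Z$ for which it is feasible, duality gives

$$
\begin{aligned}
\sigma(Z)&=\max\{\mathbf 1^\top S:\bar Z\lambda-S=Z,\ \lambda\in\Lambda,\ S\ge\mathbf 0\}\\
&=\min\{\omega-p^\top Z:(p,\omega)\in W\},
\end{aligned}\tag{2}
$$

where

$$
W=\{(p,\omega):p\ge\mathbf 1,\ p^\top Z_j\le\omega,\ j=1,\dots,n\}.
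$$

Here $p=(v,u)$ contains the input and output weights, and $\omega$ is fixed at zero under CRS. The polyhedron $W$ is nonempty and contains no line. Let $\Omega(Z)$ be its optimal face in (2), and define

$$
\varphi_o=\min\{g_o^\top p:(p,\omega)\in\Omega(\hat Z_o)\}.\tag{3}
$$

**Proposition 1** (Podinovski and Bouzdine-Chameeva 2017). *A value $\epsilon>0$ is effective for DMU$_o$ if and only if $\epsilon<\epsilon_o=1/\varphi_o$.*

Appendix A contains all proofs, including a short proof of this known result.

## 3. Effective bounds for the whole technology

**Definition 2.** The *common effective bound* $\epsilon_{\mathcal T}$ and the *uniform constant* $\kappa$ are

$$
\epsilon_{\mathcal T}=\inf\epsilon_o,\qquad
\kappa=\sup\kappa_o,\qquad\text{where }\ \kappa_o=\frac{\varphi_o}{\mathbf 1^\top g_o}.
$$

The infimum and supremum are taken over all DMUs in $\mathcal T$.

Because $p\ge\mathbf 1$, we have $\kappa_o\ge1$. By Proposition 1, the rule $\epsilon=\rho/\mathbf 1^\top g_o$ is effective for every DMU if $0<\rho<1/\kappa$, and fails for some DMU if $\rho>1/\kappa$.

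Call $(w,j)$ an *active pair* if $w=(v,u,\omega)$ is a vertex of $W$ and $p^\top Z_j=\omega$. Let $\mathcal P$ be the finite set of active pairs. Let $Y_j^w$ be obtained from $Y_j$ by replacing with zero each output whose weight in $w$ equals 1.

**Theorem 1.**

*(a) In the output-oriented VRS model, $\epsilon_{\mathcal T}=1/\varphi_{\mathcal T}>0$, where*

$$
\varphi_{\mathcal T}=\max_{(w,j)\in\mathcal P}u^\top Y_j.\tag{4}
$$

*Thus every positive $\epsilon<\epsilon_{\mathcal T}$ is effective for all DMUs, and no $\epsilon>\epsilon_{\mathcal T}$ is. In the other three models, $\epsilon_{\mathcal T}=0$.*

*(b) In the output orientation, under CRS or VRS,*

$$
\kappa=\max_{(w,j)\in\mathcal P}\frac{u^\top Y_j^w}{\mathbf 1^\top Y_j^w},\qquad\text{with the convention }0/0=1.\tag{5}
$$

*(c) In the input orientation, under CRS or VRS,*

$$
\kappa=\max_{(w,j)\in\mathcal P}\frac{v^\top X_j}{\mathbf 1^\top X_j}.\tag{6}
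$$

This explains why testing the observed DMUs is insufficient. For a strongly efficient observed DMU $j$, formula (3) takes the *smallest* $u^\top Y_j$ over the vertices at which $j$ is active. Formula (4) takes the *largest*.

An individual bound $\epsilon_o$ is never effective for its DMU, but $\epsilon_{\mathcal T}$ may be effective for all DMUs. For a set $J$ of observed DMUs and a set $I$ of coordinates, define the face

$$
F(J,I)=\{(p,\omega)\in W:p^\top Z_j=\omega\ (j\in J),\ p_i=1\ (i\in I)\}.
$$

**Proposition 2.** *In the output-oriented VRS model, $\epsilon_{\mathcal T}$ fails to be effective for some DMU if and only if there are a nonempty $J$ and a set $I$ of inputs such that $F(J,I)\ne\emptyset$ and $u^\top Y_j=\varphi_{\mathcal T}$ for all $j\in J$ and all vertices of $F(J,I)$.*

**Remark 1.** The vertices of $W$ can be found by examining $\binom{n+d}{d+1}$ linear systems under VRS and $\binom{n+d}{d}$ under CRS. For rational data, (4)–(6) are therefore computable in polynomial time if either $d$ or $n$ is fixed.

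## 4. Effective bounds for integer data

### 4.1. A closed-form bound

Let $D_k$ be the largest absolute value of the determinant of a 0–1 matrix of order $k$. Its values for $k=1,\dots,7$ are $1,1,2,3,5,9,32$, and Hadamard's inequality gives $D_k\le(k+1)^{(k+1)/2}/2^k$ (see Brenner and Cummings 1972). Bordering a matrix and expanding along a row show that $D_{k-1}\le D_k\le kD_{k-1}$. Put

$$
U=D_{d-1}M^{d-1}.
$$

**Theorem 2.** *Let all observed inputs and outputs belong to $\{0,1,\dots,M\}$, where $M\ge2$. Then $\kappa\le U$ in all four models. Hence any*

$$
0<\epsilon<\frac{1}{D_{d-1}M^{d-1}\,\mathbf 1^\top g_o}\tag{7}
$$

*is effective for DMU$_o$. In the output-oriented VRS model, $\epsilon_{\mathcal T}\ge1/(sD_{d-1}M^d)$.*

The bound does not depend on $n$, and DMU$_o$ need not have integer coordinates. By (5) and (6), multiplying all data by the same positive number leaves $\kappa$ unchanged. Thus (7) also holds if the observed data are multiples of a step $h$ and do not exceed $Mh$.

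### 4.2. Sharpness of the bound

**Theorem 3.** *Fix $m,s\ge1$, one of the four models, and $\delta\in(0,1)$. Put $D=D_{d-1}$ in the following cases:*

- *VRS in either orientation;*
- *CRS in the output orientation with $s\le m+1$;*
- *CRS in the input orientation with $m\le s+1$.*

*Otherwise put $D=D_{d-2}$. For every sufficiently large $M$, there is a set of at most $d+1$ observed DMUs with data in $\{1,\dots,M\}$, one of which satisfies*

$$
\kappa_o\ge(1-\delta)DM^{d-1}.
$$

*Under VRS, this DMU can also be chosen so that $\mathbf 1^\top g_o\ge(1-\delta)M$.*

In the listed cases, no constant smaller than $D_{d-1}$ can be used in (7), even for observed DMUs only. In the remaining CRS cases the exponent is optimal, but we determine the constant only within a factor $d-1$.

For the output-oriented VRS model, the smallest possible $\epsilon_{\mathcal T}$ has order $M^{-d}$ in fixed dimensions. With one output it equals $(1+o(1))/(D_mM^{m+1})$ as $M\to\infty$.

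## 5. Calculating the effective bounds

### 5.1. The whole technology

We know that $1\le\kappa\le U$. It turns out to be hard even to tell the two ends of this range apart.

**Theorem 4.** *Fix one of the four models and $\delta\in(0,1)$. Given $M$ and observed data in $\{1,\dots,M\}$, with $d$ and $n$ part of the input, it is NP-hard to distinguish between*

$$
\kappa\le2\qquad\text{and}\qquad\kappa\ge U^{1-\delta}.
$$

*This holds even if $M$ is bounded by a polynomial in $d$ (depending on $\delta$) and $\kappa_o\le2$ for every observed DMU. Under VRS it holds with a single radial coordinate and with both bounds 2 replaced by 1.*

**Corollary 1.**

*(a) Unless P = NP, for no fixed $\delta\in(0,1)$ and in none of the four models does a polynomial algorithm always return a number $\kappa'$ with $\kappa\le\kappa'\le U^{1-\delta}\kappa$.*

*(b) In the output-oriented VRS model with rational data, deciding whether a given rational $\epsilon>0$ is effective for all DMUs is coNP-complete.*

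By Theorem 2, the value $\kappa'=U$ achieves the ratio $U$. The exponent in (a) is therefore optimal.

### 5.2. A given DMU

Program (3) contains the product of $\beta^*$ and $g_o^\top p$, so treating $\beta^*$ as an unknown makes it nonlinear. We avoid this product by adding a scaled copy of the first stage to the usual primal–dual optimality conditions:

$$
\begin{aligned}
\min\quad&\varphi\\
\text{subject to}\quad
&\bar Z\lambda-S=Z_o+\beta g_o,\quad\lambda\in\Lambda,\quad S\ge\mathbf 0,&&\text{(8a)}\\
&\bar Z^\top p'\le\omega'\mathbf 1,\quad g_o^\top p'=1,\quad p'\ge\mathbf 0,\quad\omega'-Z_o^\top p'\le\beta,&&\text{(8b)}\\
&\bar Z\mu\ge\varphi Z_o+\zeta g_o,\quad\mathbf 1^\top\mu=\varphi,\quad\mu\ge\mathbf 0,&&\text{(8c)}\\
&(p,\omega)\in W,\quad g_o^\top p=\varphi,\quad\omega-Z_o^\top p-\zeta\le\mathbf 1^\top S.&&\text{(8d)}
\end{aligned}
$$

The data are $\bar Z$, $Z_o$ and $g_o$. Under CRS, set $\omega=\omega'=0$ and omit $\mathbf 1^\top\mu=\varphi$.

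**Proposition 3.** *In all four models, the optimal value of the linear program (8) is $\varphi_o=1/\epsilon_o$.*

Program (8) needs no previously computed efficiency or slacks. We do not claim that it is cheaper to solve than the two stages.

## 6. Examples

**Example 1.** Example 2 of Podinovski and Bouzdine-Chameeva (2017) has one input, three outputs and the observed DMUs

$$
A=(1;4,1,1),\qquad B=(1;1,4,1),\qquad C=(0.5;1,1,10).
$$

In the output-oriented VRS model, the smallest bound of these DMUs is $0.06818$, and those authors exhibit an unobserved DMU with bound $0.05985$.

Put $\omega'=\omega+v-u_1-u_2-u_3$. The constraints of $W$ become $3u_1\le\omega'$, $3u_2\le\omega'$ and $9u_3+v/2\le\omega'$. Its four vertices have $\omega'=19/2$, $v=u_3=1$ and $u_1,u_2\in\{1,19/6\}$. Formula (4) gives the exact common bound $\epsilon_{\mathcal T}=6/101\approx0.05941$.

**Example 2.** Consider the output-oriented VRS model with two inputs, one output and

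$$
A=(1,2;99),\qquad B=(99,1;99),\qquad C=(1,100;100).
$$

Table 1: Vertices of $W$ in Example 2.

| $(v_1,v_2,u)$ | Active DMUs | Largest active $uY_j$ |
|---|---|---|
| $(1,1,1)$ | $A$ | 99 |
| $(1,98,1)$ | $A,B$ | 99 |
| $(1,1,98)$ | $A,C$ | 9,800 |
| $(1,98,9604)$ | $A,B,C$ | 960,400 |

The effective bounds of $A$, $B$ and $C$ are $1/99$, $1/99$ and $1/9800$, whereas $\epsilon_{\mathcal T}=1/960400$. The value $\epsilon=10^{-5}$ is effective for all three. It fails for the DMU $(34,34;99)$, whose radial target lies inside the triangle $ABC$ and for which $\varphi_o=950796$. Here $\kappa=9604$, close to $U=10^4$ for $M=100$.

In Proposition 2 the only candidate for $J$ is $\{C\}$, and every corresponding face contains the third vertex. Hence $\epsilon_{\mathcal T}$ is itself effective for all DMUs.

## 7. Conclusion

The threshold below which a single-stage model is exact throughout the technology is determined by the vertices of the multiplier polyhedron of the additive model. Except in the output-oriented VRS model, $\epsilon$ must be scaled by the size of the DMU.

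For bounded integer data, formula (7) supplies a valid $\epsilon$ without optimization. It can be very small, but Theorem 3 shows that some data require values of this order. Unless P = NP, Theorem 4 shows that data requiring almost such small values cannot be recognized efficiently when the dimension varies. The optimal constant in the CRS cases not listed in Theorem 3 remains open.

## Appendix A. Proofs

If $(\lambda,S)$ is feasible in (2) and $(p,\omega)\in W$, then

$$
\omega-p^\top Z-\mathbf 1^\top S=\sum_j\lambda_j(\omega-p^\top Z_j)+(p-\mathbf 1)^\top S.
$$

All terms on the right are nonnegative. Therefore $(\lambda,S)$ is optimal if and only if $F(\operatorname{supp}\lambda,\operatorname{supp}S)\neq\emptyset$, and in that case

$$
\Omega(Z)=F(\operatorname{supp}\lambda,\operatorname{supp}S).\tag{A.1}
$$

**Proof of Proposition 1.** For $\beta\le\beta^*$, let $h(\beta)=\sigma(Z_o+\beta g_o)$. This is the minimum of the affine functions $\omega-p^\top Z_o-\beta g_o^\top p$ over the vertices of $W$. It is concave and piecewise linear, with left derivative $-\psi(\beta)$, where

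$$
\psi(\beta)=\min\{g_o^\top p:(p,\omega)\in\Omega(Z_o+\beta g_o)\}.
$$

This minimum is attained at a vertex because $g_o^\top p\ge0$ on $W$.

Program (1) maximizes the concave function $\beta+\epsilon h(\beta)$ over $\beta\le\beta^*$. The right endpoint is its unique maximizer if and only if the left derivative there, $1-\epsilon\varphi_o$, is positive. $\square$

By concavity, $\psi$ is nondecreasing. Since $\beta^*\ge0$, it follows that

$$
\varphi_o\ge\min\{g_o^\top p:(p,\omega)\in\Omega(Z_o)\}.\tag{A.2}
$$

For a vertex $w=(p,\omega)$, let $J(w)$ be the set of active DMUs and let $I(w)=\{i:p_i=1\}$. Let $O(w)$ be the set of outputs that are zero for every DMU in $J(w)$.

**Lemma 1.** *Let $w=(p,\omega)$ be a vertex of $W$. Suppose that $Z_o=\bar Z\lambda-S$ is a DMU, where $\lambda\in\Lambda$, $S\ge\mathbf 0$, $\operatorname{supp}\lambda=J(w)$ and $\operatorname{supp}S=I(w)\setminus O(w)$. Then $\varphi_o\ge g_o^\top p$.*

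**Proof of Lemma 1.** The face $F(J(w),I(w)\setminus O(w))$ contains $w$, so by (A.1) it equals $\Omega(Z_o)$. Take any $(p',\omega')$ in this face, and replace $p'_i$ by $p_i$ for $i\in O(w)$. The constraints of the DMUs in $J(w)$ are unaffected. The new point satisfies as equalities all constraints active at the vertex $w$, so it equals $w$.

Thus $p'$ and $p$ differ only on $O(w)$, where $g_o$ vanishes. Hence $g_o^\top p'=g_o^\top p$, and (A.2) applies. $\square$

**Proof of Theorem 1.** *Upper bounds.* Take any DMU$_o$, a vertex $w$ attaining (3), and an optimal $(\lambda,S)$ in (2) at $\hat Z_o=(-\hat X_o,\hat Y_o)$. Write $S=(S_X,S_Y)$. Since $\hat Y_o\ge Y_o\ne\mathbf 0$, we have $\lambda\ne\mathbf 0$, and hence $\hat X_o\ne\mathbf 0$. By (A.1), $(w,j)\in\mathcal P$ whenever $\lambda_j>0$, and $S$ is supported on $I(w)$.

In case (a),

$$
\varphi_o=u^\top Y_o\le u^\top\hat Y_o\le\sum_j\lambda_ju^\top Y_j\le\varphi_{\mathcal T}.
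$$

In case (b), let $K\ge1$ be the right-hand side of (5). Outputs with weight above 1 have no slack. Hence $\hat Y_o=\sum_j\lambda_jY_j^w+Y'$, where $Y'\ge\mathbf 0$ is supported on outputs with weight 1. It follows that $u^\top\hat Y_o\le K\mathbf 1^\top\hat Y_o$. Since $\hat Y_o$ is a positive multiple of $Y_o$, we obtain $\kappa_o\le K$.

In case (c), let $K\ge1$ be the right-hand side of (6). Then

$$
v^\top\hat X_o=\sum_j\lambda_jv^\top X_j+\mathbf 1^\top S_X\le K\mathbf 1^\top\hat X_o.
$$

Since $\hat X_o$ is a positive multiple of $X_o$, again $\kappa_o\le K$.

*Lower bounds.* Fix $(w,j)\in\mathcal P$. Let $\lambda\ge\mathbf 0$ have support $J(w)$ and sum 1, and let it tend to the unit vector $\mathbf e_j$. The vector $\sum_l\lambda_lY_l$ is positive exactly outside $O(w)$.

For (a) and (c), choose $S\to\mathbf 0$ with support $I(w)\setminus O(w)$, small enough to keep these outputs positive. Then $Z_o=\bar Z\lambda-S$ is a DMU and tends to $Z_j$. Lemma 1 gives $\liminf\varphi_o\ge g(Z_j)^\top p$, which proves both lower bounds.

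For (b), there is nothing to prove if $Y_j^w=\mathbf 0$. Otherwise, put $S_i=1$ for inputs in $I(w)$. For each output in $I(w)$, let the slack equal the corresponding component of $\sum_l\lambda_lY_l$. Set all other slacks to zero. Then $\operatorname{supp}S=I(w)\setminus O(w)$ and $Y_o=\sum_l\lambda_lY_l^w\to Y_j^w$. Lemma 1 gives the required bound.

Finally, $\epsilon_o\le1/\mathbf 1^\top g_o$. In both CRS models and in the input-oriented VRS model, $\mathbf 1^\top g_o$ is unbounded on $\mathcal T$. Hence $\epsilon_{\mathcal T}=0$ in these models. $\square$

**Proof of Proposition 2.** The value $\epsilon_{\mathcal T}$ fails for DMU$_o$ exactly when $\varphi_o=\varphi_{\mathcal T}$. Suppose this holds. Take an optimal $(\lambda,S)$ in (2) at $\hat Z_o$, with supports $J$ and $I$. At each vertex of $F(J,I)=\Omega(\hat Z_o)$,

$$
\varphi_{\mathcal T}\le u^\top Y_o\le u^\top\hat Y_o=\sum_{j\in J}\lambda_ju^\top Y_j-u^\top S_Y\le\varphi_{\mathcal T}.
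$$

Thus $S_Y=\mathbf 0$, so $I$ contains only inputs, and $u^\top Y_j=\varphi_{\mathcal T}$ for all $j\in J$.

Conversely, given $J$ and $I$, take the average of the DMUs in $J$ and increase each input in $I$ by 1. The resulting DMU has $\Omega(Z_o)=F(J,I)$ by (A.1). By (A.2), $\varphi_o\ge\varphi_{\mathcal T}$. $\square$

**Proof of Theorem 2.** We first recall a classical fact. If $z_0,\dots,z_k$ lie in an axis-parallel cube of side $M$ in $\mathbb R^k$, then

$$
|\det(z_1-z_0,\dots,z_k-z_0)|\le D_kM^k.\tag{A.3}
$$

Indeed, the determinant is affine in each point, so its absolute value is maximized at corners of the cube. After translation and reflections we may take $z_0=\mathbf 0$, and the matrix becomes $M$ times a 0–1 matrix.

Let $(p,\omega)$ be a vertex of $W$. Put $K=\{i:p_i>1\}$ and $k=|K|$. We have $k\le d-1$, since otherwise $(p,\omega)$ could be scaled slightly up and down within $W$.

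Suppose $k\ge1$. Once the other weights are fixed at 1, the active DMU constraints determine $(p_K,\omega)$. Under VRS, select $k+1$ of them that do so, and subtract one from the others. Under CRS, select $k$ of them. In either case we obtain an integer $k\times d$ matrix $A$ with

$$
A_Kp_K=-\sum_{l\notin K}A_l,\qquad|\det A_K|\ge1,
$$

where subscripts select columns. The rows of $A$ are differences from one common point, which is the origin under CRS. All points involved lie in $[-M,0]^m\times[0,M]^s$, so (A.3) bounds every $k\times k$ minor of $A$.

Cramer's rule now gives, for $i\in K$,

$$
p_i\le(d-k)D_kM^k\le D_{d-1}M^{d-1},
$$

because $d-k\le2^{d-1-k}\le M^{d-1-k}$. Thus every vertex has $p\le U\mathbf 1$. Since (3) is attained at a vertex, $\kappa\le U$. In the output-oriented VRS model, $\mathbf 1^\top g_o\le sM$, which gives the last claim. $\square$

**Lemma 2.** *Let $B$ be a singular square integer matrix, and let $\xi\in\{-1,1\}$. There is an integer matrix $\Gamma$ such that $\det(\tau B+\Gamma)=\xi$ for all $\tau$.*

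**Proof of Lemma 2.** By the Smith normal form (Schrijver 1986, Chapter 4), multiplying $B$ on both sides by unimodular matrices makes it diagonal. Since $B$ is singular, the last diagonal entry may be taken to be zero. A cyclic shift of the columns then gives $B=P_1NP_2$, with $P_1,P_2$ unimodular and $N$ strictly upper triangular.

Put $\Gamma=P_1\operatorname{diag}(\pm1,1,\dots,1)P_2$. Then $\det(\tau B+\Gamma)=\pm\det P_1\det P_2$ for all $\tau$, and we choose the sign as required. $\square$

**Proof of Theorem 3.** Under CRS with $d=2$, take one DMU whose radial measure equals 1 and whose other measure equals $M$. Then $\kappa_o=M$. From now on, assume $d\ge3$ under CRS.

*Step 1: a limiting configuration.* Let $\mathcal B$ be the box in which each input coordinate of $Z$ lies in $[-1,0]$ and each output coordinate lies in $[0,1]$. A point $b\in\mathcal B$ is specified by its vector $|b|$ of absolute values. Number the coordinates so that coordinate 1 is radial and coordinate 2 is not. We choose a 0–1 matrix $H$ with rows $h_1,\dots,h_{d-1}$, columns indexed by $2,\dots,d$, and $|\det H|=D$.

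Under VRS, take any such $H$ and put

$$
|b_j|=(1,h_j)\ \ (j<d),\qquad|b_d|=\mathbf e_1,\qquad b_*=b_d,\qquad\nu=\mathbf e_1.
$$

Under CRS, we also require that $h_{1,2}=1$ and that $h_1$ vanish on all radial coordinates. For $D=D_{d-2}$, take a block diagonal matrix whose first block is $(1)$.

For the listed CRS cases we use the averaging argument behind Plotkin's bound in coding theory. The origin and the rows of a maximizing matrix are $d$ points of $\{0,1\}^{d-1}$. Each coordinate separates at most $d^2/4$ of the $d(d-1)/2$ pairs, so two points differ in at most $\lfloor d/2\rfloor$ coordinates. Reflect the cube to make one of them the origin. This preserves the absolute determinant and produces a nonzero row with at most $\lfloor d/2\rfloor$ ones. In the listed cases there are at least $\lfloor d/2\rfloor$ non-radial coordinates, so permuting rows and columns gives the required $H$.

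Under CRS, put

$$
|b_j|=(h_{j,2},h_j)\ \ (j<d),\qquad b_d=\mathbf 0,\qquad b_*=b_1,\qquad\nu=\mathbf e_1+\mathbf e_2.
$$

Call the points $b_j$ *generators*, except for $b_d=\mathbf 0$ under CRS. Let $B$ be the matrix with rows $b_j-b_d$, $j<d$. In both cases $B\nu=\mathbf 0$ and $g(b_*)=\mathbf e_1$. Deleting the first column of $B$ leaves a determinant of absolute value $D$.

*Step 2: a rational perturbation.* Contract the generators slightly towards the centre of $\mathcal B$, by a rational factor. They become interior points, and $B\nu=\mathbf 0$ is preserved. Under CRS this is because the centre is orthogonal to $\nu$.

Next apply the map $z_1\mapsto z_1-\gamma(z_2+\dots+z_{d-1})$, with rational $\gamma>0$ small enough to keep the generators interior. Replace $\nu$ by $\nu+\gamma(\mathbf e_2+\dots+\mathbf e_{d-1})$. Keeping the same notation, we have

$$
B\nu=\mathbf 0,\qquad\nu_1=1,\qquad\nu_i>0\ \ (i<d),\qquad\nu_d=0.
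$$

Let $\Delta>0$ be the absolute value of the minor of $B$ without its first column.

Choose a rational convex combination $\hat a$ of the generators, with all coefficients positive, close to $b_*$. Put $a=\hat a-\gamma'g(\hat a)$ for a small rational $\gamma'>0$. Then $a$ is interior to $\mathcal B$, and $\hat a=a+\beta g(a)$ for some $\beta>0$. As all these perturbations vanish, $\Delta\to D$ and $g(a)\to\mathbf e_1$. Fix them so that

$$
\Delta\,\mathbf e_1^\top g(a)>(1-\delta)D\,\mathbf 1^\top g(a),\qquad\mathbf 1^\top g(a)>1-\delta.\tag{A.4}
$$

*Step 3: integer data.* For a $(d-1)\times d$ matrix $A$, let $\pi(A)$ be its vector of signed maximal minors, so that $A\pi(A)=\mathbf 0$. Fix the overall sign convention so that $\pi(B)=\Delta\nu$.

Let $Q$ be a common denominator of $a$ and all $b_j$. The first $d-1$ columns of $QB$ form a singular integer matrix. By Lemma 2 there is an integer matrix $\Gamma$, with rows $\Gamma_j$, such that

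$$
A_\tau=\tau QB+[\Gamma\ \ \mathbf 0]\qquad\text{satisfies}\qquad\pi_d(A_\tau)=1\ \text{ for all }\tau.
$$

Put $\tau=\lfloor M/Q\rfloor$ and

$$
Z_j=\tau Qb_j+(\Gamma_j,0)\ \ (j<d),\qquad Z_d=\tau Qb_d,\qquad Z_o=\tau Qa.
$$

These are the observed DMUs, with $Z_d=\mathbf 0$ omitted under CRS. After division by $M$ they converge to interior points of $\mathcal B$. Their data therefore lie in $\{1,\dots,M\}$ for large $M$.

Put $p=\pi(A_\tau)$ and $\omega=p^\top Z_d$. Then $p^\top Z_j=\omega$ for $j=1,\dots,d$. Moreover, $p_d=1$ and $p/M^{d-1}\to\Delta\nu$. Hence $p\ge\mathbf 1$ for large $M$.

*Step 4: the effective bound.* Consider the square system in $(\beta,\lambda_1,\dots,\lambda_{d-1})$

$$
Z_o+\beta g_o=Z_d+\sum_{j<d}\lambda_j(Z_j-Z_d).
$$

After division by $M$, it converges to a system that is nonsingular because $\nu^\top g(a)>0$. The limiting solution has $\beta>0$, all $\lambda_j>0$ and, under VRS, $\sum_{j<d}\lambda_j<1$. The same strict inequalities hold for large $M$.

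It follows that $p^\top Z_o<\omega$, so $(p,\omega)\in W$. The point $Z_o+\beta g_o$ belongs to $\mathcal T$ and lies on the supporting hyperplane $p^\top Z=\omega$. It is therefore the radial target.

By (A.1), $(p,\omega)\in\Omega(\hat Z_o)$, and every $(p',\omega')\in\Omega(\hat Z_o)$ satisfies $A_\tau p'=\mathbf 0$. Thus $p'=p'_d\,p$ with $p'_d\ge1$, and $\varphi_o=g_o^\top p$. Finally,

$$
\varphi_o/M^d\to\Delta\,\nu^\top g(a)\ge\Delta\,\mathbf e_1^\top g(a),\qquad\mathbf 1^\top g_o/M\to\mathbf 1^\top g(a).
$$

Both claims follow from (A.4). $\square$

**Proof of Theorem 4.** *Step 1: the source problem.* Given a digraph with four distinct nodes $x_1,y_1,x_2,y_2$, it is NP-complete to decide whether there are node-disjoint paths from $x_1$ to $y_1$ and from $x_2$ to $y_2$ (Fortune et al. 1980). Delete loops and add new arcs $e=(y_1,x_2)$ and $e'=(y_2,x_1)$. The paths exist if and only if some cycle contains both $e$ and $e'$. Throughout, cycles are simple and directed.

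We may assume that $e'$ lies on a cycle and that some cycle contains $e$ but not $e'$. Otherwise the instance is decided by reachability tests. Delete arcs that lie on no cycle, and then delete isolated nodes.

Choose one cycle through each remaining arc. Replace each arc by as many parallel copies as there are chosen cycles containing it, and designate one copy of each of $e$ and $e'$. The answer and the two assumptions are preserved. The resulting digraph $(V,E)$ has equal in-degree and out-degree at every node. Its node–arc incidence matrix $N$ therefore satisfies $N\mathbf 1=\mathbf 0$ as well as $\mathbf 1^\top N=\mathbf 0^\top$. Also, $|V|\le|E|$.

*Step 2: a multiplier polyhedron.* Put

$$
c=\lceil2/\delta\rceil,\quad L=c(|E|+4),\quad k=|E|+L+2,\quad R=(3k)^c,\quad M=2R+1.
$$

Write a vector $p\ge\mathbf 1$ of $k$ weights as $p=\mathbf 1+(f,q,r,t)$, where $f\in\mathbb R_+^E$, $q,r\ge0$ and $t\in\mathbb R_+^L$. Let $t_0$ stand for $f_{e'}$. Define $W^0$ by $p\ge\mathbf 1$ and

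$$
\begin{aligned}
|V|\,Nf&\le\omega\mathbf 1,&&\text{(A.5a)}\\
f_e-2q-1&\le\omega,&&\text{(A.5b)}\\
t_i+(R-1)r-Rt_{i-1}&\le\omega,\quad i=1,\dots,L.&&\text{(A.5c)}
\end{aligned}
$$

When these constraints are written in terms of $p$, all constant terms cancel. Each has the form $a_j^\top p\le\omega$, where $a_j$ has integer entries in $[-R,R]$. Summing (A.5a) gives $\omega\ge0$.

For a cycle $C$ containing $e$, with incidence vector $\chi_C$, define the point $w_C$ by

$$
f=\chi_C,\qquad q=r=\omega=0,\qquad t_i=R^if_{e'}.
$$

All constraints (A.5) are active at $w_C$. This point is a vertex. Indeed, equality in (A.5a) forces $\omega=0$ and $Nf=\mathbf 0$. Together with $f=0$ outside $C$, this makes $f$ a multiple of $\chi_C$. The conditions $q=r=0$ and equality in (A.5b) and (A.5c) then determine the point.

If the instance has answer yes, some vertex $w_C$ has $t_L=R^L$. If it has answer no, Lemma 3 below shows that every vertex of $W^0$ has $p\le2\cdot\mathbf 1$ and $t_L=0$.

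*Step 3: DEA data.* Under VRS, make the coordinate of $t_L$ the only radial coordinate among the $k$. Under CRS, make all $k$ coordinates radial. Let $b_i=R+1$ for outputs and $b_i=-(R+1)$ for inputs. Define the $k$ coordinates of $Z_j$ as $a_j+b$. The corresponding inputs and outputs lie in $\{1,\dots,M\}$.

Under VRS, $d=k$, and the substitution $\omega\mapsto\omega+p^\top b$ identifies $W^0$ with $W$.

Under CRS, append one non-radial measure equal to 1 for all DMUs, so that $d=k+1$. Let $y$ be its weight. Put $\omega=y-p^\top b$ in the output orientation and $\omega=-y-p^\top b$ in the input orientation. This identifies $W$ with the part of $W^0$ where $y\ge1$. Whenever constraint $j$ is active, $y=p^\top|a_j+b|\ge k>1$. Thus the active pairs of $W$ and $W^0$ correspond exactly.

*Step 4: the gap.* The ratios in (5) and (6) are weighted averages of radial weights, or equal 1. For a no-instance, therefore, $\kappa\le2$, and $\kappa=1$ under VRS.

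For a yes-instance, the vertex with $t_L=R^L$ gives

$$
\kappa\ge\frac{R^L}{kM}\ge R^{L-2}\ge R^{(1-1/c)k}.
$$

Here we used $kM\le3kR\le R^2$ and $k-(L-2)=L/c\le k/c$. On the other hand, since $d-1\le k$ and $D_k\le k^k$,

$$
U\le(kM)^k\le(3kR)^k=R^{(1+1/c)k}.
$$

Because $(1-1/c)/(1+1/c)\ge1-2/c\ge1-\delta$, we obtain $\kappa\ge U^{1-\delta}$.

It remains to consider the observed DMUs. Take a cycle $C$ containing $e$ but not $e'$. Every observed DMU is active at $w_C$, so it has $\beta^*=0$, and $w_C$ is feasible in its program (3). Hence $\kappa_o\le2$, and $\kappa_o=1$ under VRS.

For fixed $\delta$, the construction takes polynomial time, and $M\le2(3d)^c+1$. $\square$

**Lemma 3.** *If no cycle contains both $e$ and $e'$, every vertex of $W^0$ has $f\in\{0,1\}^E$, $q=r=0$ and $t=\mathbf 0$.*

**Proof of Lemma 3.** For $\alpha,\omega\ge0$, let $\mathcal Q(\alpha,\omega)$ be the set of nonnegative $(r,t)$ satisfying (A.5c) with $t_0=\alpha$. Induction on $i$ gives $\mathcal Q(0,0)=\{\mathbf 0\}$. By homogeneity, $\mathcal Q(\alpha,0)=\alpha\mathcal Q(1,0)$ and $\mathcal Q(0,\omega)=\omega\mathcal Q(0,1)$. We claim that

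$$
\mathcal Q(\alpha,\omega)\subseteq\mathcal Q(\alpha,0)+\mathcal Q(0,\omega).\tag{A.6}
$$

Take $(r,t)\in\mathcal Q(\alpha,\omega)$ and put $r_0=\omega/(R-1)$. If $r\ge r_0$, use the decomposition $(r-r_0,t)+(r_0,\mathbf 0)$.

If $r<r_0$, set $t'_0=\alpha$, $t''_0=0$, and define recursively

$$
t'_i=\min\{t_i,Rt'_{i-1}\},\qquad t''_i=t_i-t'_i.
$$

Then $0\le t'_i\le Rt'_{i-1}$ and $0\le t''_i\le Rt''_{i-1}+\omega-(R-1)r$. Hence $(0,t')+(r,t'')$ is the required decomposition. This proves (A.6).

Let $P$ be the polyhedron of all $(f,q,\omega)$ with $f\ge\mathbf 0$ and $q\ge0$ that satisfy (A.5a) and (A.5b). Consider a vertex of $W^0$. By (A.6), its component $(r,t)$ equals $f_{e'}z'+\omega z''$ for some $z'\in\mathcal Q(1,0)$ and $z''\in\mathcal Q(0,1)$. With $z'$ and $z''$ fixed, this formula defines an injective affine map from $P$ into $W^0$ whose image contains the vertex. Therefore its projection $(f,q,\omega)$ is a vertex of $P$.

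Suppose first that (A.5b) is slack or that $q>0$. Then $(f,\omega)$ can be scaled slightly up and down within $P$, with $q$ adjusted to preserve (A.5b) if it is active. At a vertex this forces $(f,\omega)=\mathbf 0$. Constraint (A.5b) is then slack, and so $q=0$.

Otherwise, $q=0$ and $f_e=1+\omega$. Then $(f,\omega)$ is a vertex of the section of the pointed cone

$$
\mathcal K=\{(f,\omega):f\ge\mathbf 0,\ |V|Nf\le\omega\mathbf 1\}
$$

by the hyperplane $f_e-\omega=1$. It therefore spans an extreme ray of $\mathcal K$.

By flow decomposition (Ahuja et al. 1993, Theorem 3.5), $f$ is a nonnegative combination of incidence vectors of cycles and simple paths. The path coefficients sum to the sum of the positive components of $Nf$, which is at most $\omega$. Since $f_e>\omega$, some cycle $C$ containing $e$ has a coefficient $\gamma>0$. Both terms of

$$
(f,\omega)=(\gamma\chi_C,0)+(f-\gamma\chi_C,\omega)
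$$

belong to $\mathcal K$. Extremality and $f_e=1+\omega$ give $\omega=0$ and $f=\chi_C$. By assumption, $e'\notin C$.

In both cases $f_{e'}=\omega=0$, so $(r,t)\in\mathcal Q(0,0)=\{\mathbf 0\}$. $\square$

**Proof of Corollary 1.** (a) Use the construction of Theorem 4 with $\delta/2$. Then $c\ge4/\delta$ and $U>3^c$, so $U^{\delta/2}>2$. The algorithm would return $\kappa'\le2U^{1-\delta}<U^{1-\delta/2}$ on no-instances, and $\kappa'\ge U^{1-\delta/2}$ on yes-instances.

(b) In the output-oriented VRS construction, (4) gives $\varphi_{\mathcal T}\le M$ for no-instances and $\varphi_{\mathcal T}>R^L>2M$ for yes-instances. Taking $\epsilon=1/(2M)$ proves coNP-hardness.

For membership in coNP, suppose that $\epsilon$ fails for some DMU. If $\epsilon>\epsilon_{\mathcal T}$, an active pair with $u^\top Y_j>1/\epsilon$ is a certificate of polynomial size. If $\epsilon=\epsilon_{\mathcal T}$, the DMU constructed in the proof of Proposition 2 is such a certificate, and it can be checked by linear programming. $\square$

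**Proof of Proposition 3.** Consider a feasible solution of (8). Constraints (8a) and (8b) give feasible solutions of the first-stage program and its dual, with no duality gap. Hence $\beta=\beta^*$ and $\mathbf 1^\top S\le\sigma(\hat Z_o)$.

By (8d), $\varphi>0$. Dividing (8c) by $\varphi$ shows that $\zeta\le\varphi\beta^*$. Therefore

$$
\omega-p^\top\hat Z_o=\omega-p^\top Z_o-\varphi\beta^*\le\omega-p^\top Z_o-\zeta\le\mathbf 1^\top S\le\sigma(\hat Z_o).
$$

Thus $(p,\omega)\in\Omega(\hat Z_o)$ and $\varphi\ge\varphi_o$.

Conversely, take a two-stage solution $(\beta^*,\lambda,S)$, an optimal first-stage dual solution $(p',\omega')$, and a minimizer $(p,\omega)$ of (3). With $\varphi=\varphi_o$, $\mu=\varphi_o\lambda$ and $\zeta=\varphi_o\beta^*$, all constraints of (8) hold. $\square$
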